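\documentclass{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\LOGIC}{\textbf{CMATEL(CD+LT)}}
\newcommand{\LTL}{\textbf{LTL}}
\newcommand{\vp}{\varphi}
\newcommand{\D}[1]{\mathbf{D}_{#1}}
\newcommand{\C}[1]{\mathbf{C}_{#1}}
\newcommand{\M}[1]{\widehat{\mathbf{D}}_{#1}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tape}{\mathrm{tape}}
\newcommand{\Read}{\mathrm{Read}}

\begin{document}

\title{Coalitional multiagent temporal-epistemic logic of linear time
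  over systems with few runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study satisfiability in \LOGIC, the extension of \LTL\ with
  common and distributed knowledge for all coalitions of a fixed set
  of at least two agents, when the number of runs is restricted.
  Without restrictions, the problem is known to be EXPTIME-complete
  and insensitive to synchrony. We show that, for every fixed
  $k\geq1$, satisfiability in systems with at most $k$ runs is
  PSPACE-complete if the systems are synchronous. If they need not be,
  it is NEXPTIME-complete for two agents and 2EXPTIME-complete for
  three or more, even without common knowledge. Over systems with
  finitely many runs the problem is EXPTIME-complete in both cases,
  but the synchronous logic is strictly larger: its validities are
  exactly the global consequences of one recurrence schema.
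\end{abstract}

\section{Introduction}

Temporal-epistemic logics describe a multiagent system by the set of
its runs, together with relations saying which points of those runs
the agents cannot tell apart. Halpern and Vardi~\cite{HV89} classified
such logics by the assumptions made about the system: synchrony, no
forgetting, no learning, and a unique initial state. As long as agents
may both learn and forget, synchrony has no effect on
validity~\cite[Theorems 3.1 and 3.2]{HMV04}. Goranko and
Shkatov~\cite{GS09} carried this over to the logic \LOGIC, which has
common and distributed knowledge operators for all coalitions. They
showed that its satisfiability problem is EXPTIME-complete, that the
answer is the same for synchronous and for arbitrary systems, and that
it is the same for models and for \emph{pseudo-models}, where the
relation of a coalition may be smaller than the intersection of those
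of its members. Their constructions spend runs freely. Epistemic
witnesses are placed on new runs with dummy histories, and
pseudo-models are turned into models by unravelling.

In this paper we ask what happens when runs are in short supply, as
when a system consists of a few executions, or of one infinite
execution whose participants have no clock. All three conclusions
of~\cite{GS09} turn out to depend on that supply. For a fixed set of
agents, we prove that satisfiability is complete for the following
classes; ``asynchronous'' means that synchrony is not required.

\begin{center}
\begin{tabular}{l|c|c|c}
  & synchronous, & asynchronous, & asynchronous,\\
  number of runs & $\geq2$ agents & 2 agents & $\geq3$ agents\\ \hline
  finite & EXPTIME & EXPTIME & EXPTIME\\
  $\leq k$, any fixed $k\geq1$ & PSPACE & NEXPTIME & 2EXPTIME\\
  $\leq k$, $k$ input in binary & EXPSPACE & NEXPTIME & 2EXPTIME
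\end{tabular}
\end{center}

\noindent
The main result is the last column. Already on a single run, and
without common knowledge, three agents make the problem exponentially
harder than it is over all systems. The cause is the intersection
semantics of distributed knowledge: over asynchronous pseudo-models
with at most $k$ runs, the problem is NEXPTIME-complete for any fixed
number of agents from two on. The first row conceals a difference
between logics. Finiteness adds no asynchronous validities, while the
synchronous ones are exactly the global consequences of the schema
$\Diamond\Box\C{\Sigma}(\vp\to\Box\Diamond\vp)$, where $\Sigma$ is the
set of all agents.

We know of no earlier treatment of these questions. Similar
restrictions have been studied for first-order temporal logic over
finite domains~\cite{HWZ00} and for HyperLTL with a bounded number of
traces~\cite{MZ20}. In those logics, a quantifier can follow an
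individual, or a trace, through time; here nothing ties the epistemic
relations at one moment to those at the next. A one-run model can also
be read as an infinite word with one data value per agent at each
position. Temporal logics of such words become undecidable if they can
navigate along the positions sharing a tuple of values~\cite{KSZ10}.
Distributed knowledge does compare tuples, but it does not see the
order of the positions sharing them. Our procedures use type
elimination in the style of Pratt~\cite{Pratt79}; other borrowed ideas
are credited where they occur.

\section{The logic CMATEL(CD+LT)}

\subsection{Syntax}

Fix a finite set $\Sigma$ of agents, with $|\Sigma|\geq2$; constants
hidden in $O(\cdot)$ may depend on it. A \emph{coalition} is a
non-empty subset of $\Sigma$. Formulae are given by
\[
\vp ::= p \mid \neg\vp \mid \vp\wedge\vp \mid \X\vp \mid \vp\U\vp
\mid \D{A}\vp \mid \C{A}\vp,
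\]
where $p$ is an atom and $A$ a coalition. We use the usual
abbreviations $\Diamond$ and $\Box$, both of which include the present
moment, and put $\M{A}\vp=\neg\D{A}\neg\vp$. Braces are dropped in
subscripts, as in $\D{a}$ and $\D{ab}$.

\subsection{Semantics}

\begin{definition}
  A \emph{pseudo-model} consists of a non-empty set $R$ of
  \emph{runs}, a labelling of the \emph{points} $(r,n)\in R\times\nat$
  with sets of atoms, and an equivalence relation $\sim_A$ on points
  for each coalition $A$, such that ${\sim_A}\subseteq{\sim_B}$
  whenever $B\subseteq A$. It is a \emph{model} if
  \[
  {\sim_A}=\bigcap_{a\in A}{\sim_a}\quad\text{for every coalition $A$.}
  \tag{\dag}
  \]
  It is \emph{synchronous} if $(r,n)\sim_A(r',n')$ always implies
  $n=n'$.
\end{definition}

In~\cite{GS09} runs are sequences of states. Since labels and
relations are there, too, defined on points, we lose nothing by taking
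the points themselves as states.

Temporal operators are evaluated along the current run, as in \LTL.
The formula $\D{A}\vp$ is true at $x$ if $\vp$ is true at every
$y\sim_A x$. The formula $\C{A}\vp$ is true at $x$ if $\vp$ is true at
every point \emph{$A$-reachable} from $x$, that is, connected to $x$
by a path along the relations $\sim_a$, $a\in A$. A formula is
satisfiable in a model if it is true at some point of it, not
necessarily at time $0$.

\begin{example}\label{ex:sync}\rm
  The formula $\iota=q\wedge\X\Box\neg q$ is true at no more than one
  point of each run. Hence a synchronous model of $\Box\M{a}\iota$ has
  infinitely many runs. Without synchrony one run is enough: let $q$
  hold at time $0$ only, and relate all points.
\end{example}

\begin{example}\label{ex:pseudo}\rm
  The formula $\iota\wedge\D{ab}p\wedge\M{a}(\neg p\wedge\M{b}\iota)$
  has a one-run pseudo-model: let $p$ and $q$ hold at time $0$ only,
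  and let $\sim_A$ be total if $|A|=1$ and the identity otherwise. It
  has no one-run model, since the witness for $\neg p$ would be both
  $a$- and $b$-related to the only point satisfying $\iota$.
\end{example}

\section{Hintikka structures}

We separate the temporal requirements on a model from the epistemic
ones. Without synchrony, the two interact only through the number of
points of each type, and this section is mostly about controlling
those numbers.

\subsection{Types, threads, and structures}

Fix a formula $\theta$. Let $\Phi$ consist of its subformulae, together
with $\X(\vp\U\psi)$ for each subformula $\vp\U\psi$.

\begin{definition}
  A \emph{type} is a set $t\subseteq\Phi$ such that, for formulae in
  $\Phi$:
  \begin{enumerate}\itemsep0pt
  \item $\neg\vp\in t$ iff $\vp\notin t$, and $\vp\wedge\psi\in t$ iff
    $\vp,\psi\in t$;
  \item $\vp\U\psi\in t$ iff $\psi\in t$ or $\vp,\X(\vp\U\psi)\in t$;
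  \item if $\D{A}\vp\in t$ or $\C{A}\vp\in t$, then $\vp\in t$.
  \end{enumerate}
  The set of types is $T$. We write $t\to t'$ if, for all
  $\X\vp\in\Phi$, we have $\X\vp\in t$ iff $\vp\in t'$. A
  \emph{thread} is an infinite $\to$-path in which, for each
  $\vp\U\psi\in\Phi$, infinitely many terms contain $\psi$ or omit
  $\vp\U\psi$. We write $t\equiv_A t'$ if $t$ and $t'$ contain the
  same formulae $\D{B}\vp$ with $B\subseteq A$ and the same formulae
  $\C{B}\vp$ with $B\cap A\neq\emptyset$.
\end{definition}

\begin{definition}
  A \emph{pseudo-structure} is a set $X$ with a map $\tau:X\to T$ and
  equivalence relations $\sim_A$, with ${\sim_A}\subseteq{\sim_B}$ for
  $B\subseteq A$, such that:
  \begin{description}\itemsep0pt
  \item[H1] if $x\sim_A y$, then $\tau(x)\equiv_A\tau(y)$;
  \item[H2] if $\D{A}\vp\in\Phi\setminus\tau(x)$, then
    $\vp\notin\tau(y)$ for some $y\sim_A x$; and if
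    $\C{A}\vp\in\Phi\setminus\tau(x)$, then $\vp\notin\tau(y)$ for
    some $y$ that is $A$-reachable from $x$.
  \end{description}
  It is a \emph{structure} if it satisfies {\rm(\dag)}.
\end{definition}

\begin{lemma}\label{lem:truth}
  The points of a (pseudo-)model, each typed by the formulae of $\Phi$
  true at it, form a (pseudo-)structure in which every run spells a
  thread. Conversely, every (pseudo-)structure on $R\times\nat$ in
  which every run spells a thread arises in this way.
\end{lemma}

\begin{proof}
  The first claim follows from the truth conditions. For the second,
  label $x$ with the atoms of $\tau(x)$ and show by induction that
  $\vp\in\Phi$ is true at $x$ iff $\vp\in\tau(x)$. The temporal cases
  are as in \LTL. If $\D{A}\vp$ or $\C{A}\vp$ is in $\tau(x)$, then H1
  carries it to all the points concerned, whose types therefore
  contain $\vp$. If it is not, H2 supplies a counterexample.
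\end{proof}

We shall often \emph{pull back} a (pseudo-)structure $Y$ along a
surjection $f:X\to Y$: give $x$ the type of $f(x)$, and put
$x\sim_A x'$ iff $f(x)\sim_A f(x')$. The result is again a
(pseudo-)structure. Points having the same type and related by every
$\sim_A$ are \emph{twins}. Twins can be added, or deleted as long as
one of them remains.

A set $S\subseteq T$ is \emph{coherent} if it is a pseudo-structure
under the identity map and the relations $\equiv_A$. The set of types
of any pseudo-structure is coherent, by H1 and H2. Unions of coherent
sets are coherent, so every $S$ has a largest coherent subset
$\coh(S)$. It is computed in time $2^{O(|\theta|)}$ by repeatedly
deleting the types that violate H2.

\subsection{Structures with quotas}

\begin{definition}
  A \emph{quota} is a pair $(S,\kappa)$, where $S\subseteq T$ and
  $\kappa$ is a partial function from $S$ to positive integers. A
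  structure \emph{meets} it if its set of types is $S$ and it has at
  most $\kappa(t)$ points of type $t$ whenever $\kappa(t)$ is defined.
\end{definition}

Fix a quota, and let $m$ be the sum of the values of $\kappa$. We treat
the equivalence classes of the rationed points as constants, much as
is done in the guarded fragment~\cite{Gr99,tCF05}.

A \emph{colour} is a pair $(t,c)$, where $t\in T$ and
$c:\Sigma\to\{1,\dots,m,*\}$. Its \emph{free} agents are those in
$\Fr(c)=c^{-1}(*)$. There are at most
\[
Q=2^{|\Phi|}(m+1)^{|\Sigma|}
\]
colours. A set of colours is \emph{admissible} if its set of types is
$S$ and, whenever $\kappa(t)$ is defined, it has at most $\kappa(t)$
colours of type $t$, none of them with a free agent.

\begin{definition}
  Let $W$ be a set whose elements have colours
  $\col(w)=(\tau(w),c_w)$. Let $E_B$, for $B\subseteq\Sigma$, be
  equivalence relations on $W$, with $E_\emptyset$ total and
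  $E_B\subseteq E_{B'}$ for $B'\subseteq B$. Put
  \[
  w\approx_A w'\quad\text{iff}\quad c_w|_A=c_{w'}|_A\ \text{ and }\
  w\,E_{A\cap\Fr(c_w)}\,w'.
  \]
  We call $W$ a \emph{diagram} if its set of colours is admissible and
  the relations $\approx_A$ satisfy H1 and H2.
\end{definition}

The relations $\approx_A$ are equivalences that shrink as $A$ grows. So
a diagram is a pseudo-structure in which constants already behave as
(\dag) demands. The next lemma enforces (\dag) for the free agents. It
replaces the unravelling of~\cite{FHV92,GS09} by the standard device
of additive secret sharing.

\begin{lemma}\label{lem:share}
  If $W$ is a finite diagram, then the quota is met by a structure
  with $|W|^{O(1)}$ points. In particular, every coherent set $S$ is
  the set of types of a structure with $|S|^{O(1)}$ points.
\end{lemma}

\begin{proof}
  For each coalition $B$, number the $E_B$-classes by distinct
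  elements of $\Z_{|W|}$, and let $s_B(w)$ be the number of the class
  of $w$. Let $Y$ consist of the pairs $(w,z)$, where
  $z=(z_{B,a})_{a\in B\subseteq\Sigma}$ has entries in $\Z_{|W|}$ and
  \[
  \sum_{a\in B}z_{B,a}=s_B(w)\quad\text{for every coalition }B.
  \]
  Give $(w,z)$ the type of $w$. Its \emph{$a$-state} is the tuple
  $(z_{B,a})_{B\ni a}$ if $a$ is free at $w$, and the constant
  $c_w(a)$ otherwise; constants are distinct from tuples. Let $\sim_a$
  be equality of $a$-states, and define $\sim_A$ by (\dag).

  Fix $(w,z)$ and $A$, and put $A_0=A\cap\Fr(c_w)$. If
  $(w,z)\sim_A(w',z')$, then $c_w|_A=c_{w'}|_A$. Moreover, if
  $A_0\neq\emptyset$, the two points have the same entries
  $z_{A_0,a}$, so $s_{A_0}(w)=s_{A_0}(w')$. Thus $w\approx_A w'$.
  Conversely, let $w\approx_A w'$. For $B\subseteq A_0$ we have
  $s_B(w)=s_B(w')$. For every other $B$, adjust one entry $z_{B,b}$
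  with $b\in B\setminus A_0$ so that the sum becomes $s_B(w')$. This
  gives a point $(w',z')\sim_A(w,z)$.

  Hence H1 and H2 transfer from $W$ to $Y$. Finally, points of $Y$
  over the same colour without free agents are twins. Keeping one for
  each such colour gives a structure that meets the quota. For the
  last claim, take $\kappa$ empty, $W=S$, and $E_B={\equiv_B}$.
\end{proof}

Now let $X$ be any structure meeting the quota. For each agent $a$, at
most $m$ classes of $\sim_a$ contain a point whose type is in the
domain of $\kappa$. Number them by distinct elements of
$\{1,\dots,m\}$. Let $c_x(a)$ be the number of the $a$-class of $x$,
or $*$ if it has none, and put $\col(x)=(\tau(x),c_x)$. The set of
colours of $X$ is admissible. Taking $\sim_\emptyset$ to be total, we
have by (\dag)
\begin{equation}\label{eq:const}
  x\sim_A y\quad\text{iff}\quad c_x|_A=c_y|_A\ \text{ and }\
  x\sim_{A\cap\Fr(c_x)}y .
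\end{equation}

\begin{lemma}\label{lem:quota}
  If a quota is met by a structure, then it is met by a finite one.
  Whether it is met can be decided in time $2^{O(Q)}$.
\end{lemma}

\begin{proof}
  A \emph{profile} consists of a colour $(t,c)$ and sets of colours
  $V_B$, for $B\subseteq\Sigma$, each containing $(t,c)$, such that
  for every coalition $A$:
  \begin{quote}
    if $(t',c')\in V_{A\cap\Fr(c)}$ and $c'|_A=c|_A$, then
    $t'\equiv_A t$.
  \end{quote}
  There are $2^{O(Q)}$ profiles. On any set of profiles with a common
  $V_\emptyset$, let $E_B$ relate those having the same $V_{B'}$ for
  all $B'\subseteq B$. The derived relations $\approx_A$ satisfy H1.
  Indeed, if a profile of colour $(t',c')$ is $\approx_A$-related to
  one of colour $(t,c)$, then $(t',c')$ belongs to their common set
  $V_{A\cap\Fr(c)}$, and $c'|_A=c|_A$.

  The procedure tries every admissible set $V$ of colours. It starts
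  from all the profiles with $V_\emptyset=V$ and repeatedly deletes
  those that violate H2. It accepts if every type in $S$ survives. In
  that case the survivors form a diagram, and Lemma~\ref{lem:share}
  gives a finite structure meeting the quota.

  Conversely, let $X$ meet the quota. Associate with $x\in X$ its
  colour and the sets $V_B(x)=\{\col(y)\mid y\sim_B x\}$. By
  (\ref{eq:const}) and H1, this is a profile. If $x\sim_A y$, then the
  profiles of $x$ and $y$ are $\approx_A$-related. So the profiles of
  the points of $X$ satisfy H2 among themselves, and none is deleted
  when $V$ is the set of colours of $X$.
\end{proof}

With two agents, exponentially fewer points suffice.

\begin{lemma}\label{lem:two}
  Let $\Sigma=\{a,b\}$. If a quota is met by a structure, then it is
  met by one with $Q^{O(1)}$ points.
\end{lemma}

\begin{proof}
  Let $X$ meet the quota, and let $V$ be its set of colours. For each
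  $\gamma\in V$, select a point of colour $\gamma$. For each
  $\C{ab}\vp\in\Phi$ omitted by the type of $\gamma$, select also a
  point of colour $\gamma$ whose distance, along $\sim_a$ and
  $\sim_b$, to a point omitting $\vp$ is least; call that distance
  $d_\vp(\gamma)$. The set $Z$ of selected points has size at most
  $Q(|\Phi|+1)$.

  For $e\in\Sigma$ and $z\in Z$, let $U_e(z)$ be the set of colours in
  the $e$-class of $z$. If $e$ is free at $z$, add to it every colour
  $(t,c)\in V$ with both agents free and $t\equiv_e\tau(z)$. All the
  colours in $U_e(z)$ have the same value at $e$ and have
  $\equiv_e$-equivalent types. Put
  \[
  W=\{(\gamma,z_a,z_b)\in V\times Z\times Z\mid
  \gamma\in U_a(z_a)\cap U_b(z_b)\},
  \]
  the colour of a triple being $\gamma$. Let $E_a$ be equality of
  $z_a$ and $E_b$ equality of $z_b$, and let $E_{ab}$ require both,
  together with $\equiv_{ab}$. Every $\gamma\in U_a(z_a)$ extends to a
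  triple $(\gamma,z_a,z_b)\in W$, by taking $z_b$ of colour $\gamma$,
  and symmetrically. In particular, the set of colours of $W$ is $V$.
  By Lemma~\ref{lem:share}, it suffices to show that $W$ is a diagram.

  Fix $w=(\gamma,z_a,z_b)$ and $A$. We check H1, and H2 for
  $\D{A}\vp$; the formulae $\C{a}\vp$ and $\C{b}\vp$ are treated like
  $\D{a}\vp$ and $\D{b}\vp$. Up to symmetry there are four cases.
  \begin{enumerate}\itemsep0pt
  \item No agent in $A$ is free. Take $x\in X$ of colour $\gamma$. By
    (\ref{eq:const}), the $\approx_A$-class of $w$ has the same
    colours as the $\sim_A$-class of $x$. Both conditions follow.
  \item $A=\{a\}$ and $a$ is free. The colours of the
    $\approx_a$-class of $w$ form the set $U_a(z_a)$. Their types are
    $\equiv_a$-equivalent to $\tau(z_a)$, and they include the colours
    of the $a$-class of $z_a$. Both conditions follow.
  \item $A=\{a,b\}$ and only $a$ is free. Then $\gamma$ is the colour
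    of some $x\sim_a z_a$. The $\approx_{ab}$-class of $w$ has the
    colours in $U_a(z_a)$ with value $c_x(b)$ at $b$. These are
    exactly the colours of the $\sim_{ab}$-class of $x$.
  \item $A=\{a,b\}$ and both agents are free. H1 holds by the
    definition of $E_{ab}$. For H2, take $x$ of colour $\gamma$ and a
    witness $y\sim_{ab}x$. Both agents are free at $y$, and
    $\tau(y)\equiv_{ab}\tau(x)$. Hence $(\col(y),z_a,z_b)$ is in $W$
    and is a witness for $w$.
  \end{enumerate}
  Lastly, let the type of $w$ omit $\C{ab}\vp$. We find a witness by
  induction on $d_\vp(\gamma)$. If this is $0$, then $w$ itself omits
  $\vp$. Otherwise, let $z$ be the point selected for $\gamma$ and
  $\vp$, and let $y$ follow $z$ on a shortest path; say $z\sim_a y$.
  Then, for a suitable $z'$,
  \[
  w\approx_b(\gamma,z,z_b)\approx_a(\col(y),z,z').
  \]
  The type of $y$ omits $\C{ab}\vp$, and
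  $d_\vp(\col(y))<d_\vp(\gamma)$, so the inductive hypothesis applies.
\end{proof}

\section{Decision procedures}

\subsection{Finitely many runs}

\begin{theorem}\label{thr:finasync}
  If $\theta$ is satisfiable, then it has a model with
  $2^{O(|\theta|)}$ runs.
\end{theorem}

\begin{proof}
  The set $S$ of types of a model of $\theta$ is coherent. Take the
  structure $Y$ for $S$ given by Lemma~\ref{lem:share}. For each
  $y\in Y$, take a separate copy of a thread of the model that
  contains $\tau(y)$. The positions of these threads can be mapped
  onto $Y$ preserving types. Pull back and apply
  Lemma~\ref{lem:truth}.
\end{proof}

By Example~\ref{ex:sync}, the synchronous counterpart of this theorem
fails. We show that the only obstruction is the schema
\[
\Diamond\Box\C{\Sigma}(\vp\to\Box\Diamond\vp). \tag{Rec}
\]
It says that, from some moment on, it is common knowledge that $\vp$,
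if true, will recur forever.

A closed $\to$-walk is a \emph{good cycle} if its infinite repetition
is a thread. Let $\cyc(S)$ be the set of types lying on a good cycle
within $S$. Membership can be read off the strongly connected
components of $(S,\to)$, and the cycle can be chosen of length at most
$|T|^2$. Let $\pre(S)$ be the set of types with a successor in $S$.
The procedure has two phases.

\smallskip
\textbf{Elimination.} Put $G_0=T$ and $G_{i+1}=\coh(\cyc(G_i))$. This
sequence decreases to a set $G$ that is coherent and equal to
$\cyc(G)$.

\smallskip
\textbf{Reinstatement.} Put $F_0=G$ and $F_{i+1}=\coh(\pre(F_i))$. As
$F_0\subseteq F_1$, this sequence increases to a set
$F=\coh(\pre(F))$.

\smallskip
Each phase has at most $|T|$ rounds, so $F$ is computed in time
$2^{O(|\theta|)}$. We need one more observation.

\begin{lemma}\label{lem:retype}
  Let $X$ be a set with relations $\sim_A$ satisfying {\rm(\dag)} and
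  a labelling by atoms, and let $s:X\to T$. There is a map
  $\tau':X\to T$ that agrees with the labelling, makes $X$ a
  structure, and satisfies $\tau'(x)\to s(x)$ for all $x$.
\end{lemma}

\begin{proof}
  Atoms are decided by the labelling. Put $\X\vp\in\tau'(x)$ iff
  $\vp\in s(x)$. Decide the remaining formulae by recursion, using
  clauses 1 and 2 of the definition of a type for $\neg$, $\wedge$ and
  $\mathcal U$, and the truth conditions on $X$ for $\D{A}$ and
  $\C{A}$.
\end{proof}

\begin{theorem}\label{thr:finsync}
  The following are equivalent:
  \begin{enumerate}\itemsep0pt
  \item $\theta$ has a synchronous model with finitely many runs;
  \item $\theta$ has a model, synchronous or not, in which every
    instance of {\rm(Rec)} is true at every point;
  \item $\theta$ belongs to a type in $F$;
  \item $\theta$ has a synchronous model with $2^{O(|\theta|)}$ runs.
  \end{enumerate}
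\end{theorem}

\begin{proof}
  (1)$\Rightarrow$(2). On each run, $\vp\to\Box\Diamond\vp$ holds from
  some time on. With finitely many runs there is a common such time,
  and by synchrony $\C{\Sigma}$ does not change the time.

  (2)$\Rightarrow$(3). Take such a model, with typing $\tau$. We first
  show, by induction on $i$, that the types of every run eventually
  stay in $G_i$. The case $i=0$ is trivial. For the step, apply (Rec)
  to the finitely many formulae that describe types. For each run $r$
  and all large $n$, every point $y$ that is $\Sigma$-reachable from
  $(r,n)$ has a type that recurs infinitely often on the run of $y$.
  That run spells a thread which eventually stays in $G_i$, so
  $\tau(y)\in\cyc(G_i)$. The points $y$ form a structure. Their types
  therefore form a coherent subset of $\cyc(G_i)$, whence
  $\tau(r,n)\in G_{i+1}$. Thus every run eventually stays in
  $G\subseteq F$.

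  Say that two types \emph{$j$-agree} if they contain the same
  formulae in which epistemic operators are nested to depth less than
  $j$. Call a point \emph{$j$-matched} if its type $j$-agrees with a
  member of $F$. We show that all points are $j$-matched for all $j$;
  for large $j$ this gives (3). The case $j=0$ holds because
  $F\neq\emptyset$. Assume the claim for $j$, and write $x^+$ for the
  next point on the run of $x$. As every run eventually stays in $F$,
  it suffices to show that $x$ is $(j+1)$-matched whenever $x^+$ is.

  For every point $y$, choose $s(y)\in F$ that $j$-agrees with
  $\tau(y^+)$, and let $s(x)$ even $(j+1)$-agree with $\tau(x^+)$.
  Apply Lemma~\ref{lem:retype} to the set of all points. The values of
  $\tau'$ form a coherent subset of $\pre(F)$, so they lie in $F$. By
  induction on formulae, $\tau'(y)$ $j$-agrees with $\tau(y)$ for
  every $y$. A second induction shows that $\tau'(x)$ $(j+1)$-agrees
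  with $\tau(x)$: formulae $\X\vp$ are covered by the choice of
  $s(x)$, and epistemic formulae by the agreement on their operands at
  all points.

  (3)$\Rightarrow$(4). Let $F=F_p$, with $p\leq|T|$, and put
  $S_n=F_{\max(p-n,0)}$. For $n<p$, every type in $S_n$ has a
  successor in $S_{n+1}$. Every type in $S_{n+1}$ also has a
  predecessor in $S_n$, by Lemma~\ref{lem:retype} for a one-point set.
  Take the following threads.
  \begin{itemize}\itemsep0pt
  \item For each $t\in G$, take all rotations of a good cycle through
    $t$ within $G$, of length at most $|T|^2$, repeated from time $0$.
    At every time, these threads show every type in $G$.
  \item For each $n<p$ and $t\in S_n$, take a path through
    $S_0,\dots,S_p$ that is at $t$ at time $n$, and continue it along
    a good cycle in $G$.
  \end{itemize}
  There are $O(|T|^3)$ threads, and their types at time $n$ form
  exactly the set $S_n$. By Lemma~\ref{lem:share}, $S_n$ is the set of
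  types of a structure $Y_n$ with at most $N=|T|^{O(1)}$ points. Take
  $N$ copies of each thread as the runs. For each $n$, map the points
  at time $n$ onto $Y_n$ preserving types, and pull back. By
  Lemma~\ref{lem:truth}, we obtain a synchronous model in which
  $\theta$ is true at some point at time $0$.

  (4)$\Rightarrow$(1) is trivial.
\end{proof}

Applied to $\neg\theta$, the theorem says that $\theta$ is valid in
all synchronous models with finitely many runs iff it is a global
consequence of (Rec).

\subsection{At most $k$ runs}

A \emph{$k$-plan} is a non-empty list of at most $k$ ultimately
periodic threads, each given by a prefix and a period of total length
at most $3|T|^2$, such that $\theta$ belongs to one of the types
occurring. Let $S$ be the set of these types. Call $t\in S$
\emph{transient} if it lies on no cycle of $(S,\to)$. A transient type
occurs at most once in any thread within $S$. The \emph{quota of the
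  plan} is $(S,\kappa)$, where $\kappa$ is defined on the transient
types and $\kappa(t)$ is the number of threads containing $t$.

\begin{lemma}\label{lem:plan}
  The formula $\theta$ has a model with at most $k$ runs iff the quota
  of some $k$-plan is met by a structure. It has a pseudo-model with
  at most $k$ runs iff the set of types of some $k$-plan is coherent.
\end{lemma}

\begin{proof}
  Given a (pseudo-)model, shorten each of its threads as follows.
  Using shortest paths among the types of that thread, visit these
  types in the order of their first occurrences, and then go to a type
  that recurs infinitely often. From there, repeat a cycle through
  exactly the recurring types. The result is a thread with the same
  set of types, and we obtain a $k$-plan. Its set of types is that of
  the (pseudo-)model, and so is coherent. In the case of a model, the
  points form a structure meeting the quota.

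  Conversely, let the quota of a plan be met. By
  Lemma~\ref{lem:quota}, it is met by a finite structure $Y$. For each
  non-transient $t\in S$, choose an occurrence of $t$ in the plan, and
  insert there $|Y|$ copies of a cycle through $t$ within $S$. We
  still have threads, with the same set $S$ of types, and every type
  now occurs at least as often as it does in $Y$. Map the positions
  onto $Y$ preserving types, pull back, and apply
  Lemma~\ref{lem:truth}. For pseudo-models, simply pull back the
  coherent set $S$ along the typing of the positions.
\end{proof}

\begin{theorem}\label{thr:upper}
  Given $\theta$ and $k$ in binary, the existence of a model of
  $\theta$ with at most $k$ runs is decidable in 2EXPTIME, and in
  NEXPTIME if $|\Sigma|=2$. The existence of such a pseudo-model is
  decidable in NEXPTIME. The existence of such a synchronous model is
  decidable in space polynomial in $|\theta|$ and the value of $k$.
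\end{theorem}

\begin{proof}
  The quota of a $k$-plan has $m\leq k|T|$. Hence both $Q$ and the
  size of a plan are exponential in $|\theta|+\log k$. By
  Lemma~\ref{lem:plan}, we may run the procedure of
  Lemma~\ref{lem:quota} on every plan. For two agents, guess a plan
  and a structure of the size given by Lemma~\ref{lem:two}. For
  pseudo-models, guess a plan and test coherence.

  By Lemma~\ref{lem:truth}, a synchronous model with $j\leq k$ runs
  amounts to $j$ threads whose types at each time can be made into a
  structure on $\{1,\dots,j\}$. Its existence is thus a non-emptiness
  problem for a generalized B\"uchi automaton whose states are
  $j$-tuples of types. A lasso that meets $\theta$ can be guessed step
  by step, along with the relations at each step, within the stated
  space. Savitch's theorem~\cite{Sav70} removes the nondeterminism.
\end{proof}

\section{Lower bounds and complexity}

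In the reductions, a \emph{variable} with a finite range is a block of
atoms holding a binary code. Conjuncts excluding illegal codes are
tacitly added. The comparisons we use, such as $y=x+1$ modulo $2^n$,
have propositional formulae of polynomial size. In them, $\X x$ stands
for the value of $x$ at the next point. Declaring a variable
\emph{$A$-known} means adding the conjunct $p\to\D{A}p$ for each of
its atoms. If these conjuncts hold throughout a $\sim_A$-class, the
variable is constant on it. Agents not mentioned in a construction are
given the identity relation.

\subsection{Naming points}

A \emph{Kripke model} is a set of points labelled with atoms, with
equivalence relations satisfying (\dag). Given an atom $\nu$ and an
$\ell$-bit variable $x$, call it \emph{named} if it is countably
infinite and, for every $p<2^\ell$, exactly one point satisfies
$\nu\wedge x=p$. A bound on the number of runs lets a short formula
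create these exponentially many names. Cardinality restrictions have a
similar effect in description logic~\cite{Tob00}.

\begin{lemma}\label{lem:names}
  Fix $k\geq1$ and an agent $a$. Given $\nu$, $x$, and a formula
  $\Psi$ without temporal or common knowledge operators, one can
  compute in polynomial time a formula that has a model with at most
  $k$ runs iff $\Psi$ is true everywhere in some named Kripke model.
  Its epistemic operators are $\D{a}$ and those of $\Psi$.
\end{lemma}

\begin{proof}
  Let $\Theta$ be the conjunction of $\nu$, $x=0$, $\Box\Psi$, and
  \[
  \Box(\nu\wedge x\neq2^\ell-1\to\X\nu\wedge(\X x)=x+1),\qquad
  \Box(\nu\wedge x=2^\ell-1\to\X\Box\neg\nu).
  \]
  If $\Theta$ is true at time $0$ of a one-run model, then the points
  form a named Kripke model of $\Psi$. Conversely, any such Kripke
  model can be enumerated as a run, with the $\nu$-points first, in
  increasing order.

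  It remains to deal with the past and with the other runs. Take fresh
  atoms $s,q_0,\dots,q_{k-1}$, and put
  \[
  \lambda_i=\Diamond\Box\Big(q_i\wedge\bigwedge_{j\neq i}\neg q_j\Big),
  \qquad g=\lambda_0\wedge\Box\neg s .
  \]
  Obtain $\Theta^g$ from $\Theta$ by recursively replacing $\D{A}\vp$
  with $\D{A}(g\to\vp)$. The required formula is
  \[
  s\wedge\X(g\wedge\Theta^g)\wedge\bigwedge_{0<i<k}\M{a}\lambda_i .
  \]
  Suppose it is true at $(r,n)$ in a model with at most $k$ runs. The
  $\lambda_i$ are mutually exclusive properties of runs, and each
  holds of some run. So $r$ is the only run satisfying $\lambda_0$,
  and $g$ is true exactly at the points $(r,n')$ with $n'>n$. The
  restriction to these points is a one-run model with $\Theta$ true at
  time $0$.

  Conversely, given such a one-run model, prefix to its run a new
  point, the only one satisfying $s$, and add $k-1$ new runs. Let the
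  runs satisfy $\lambda_0,\dots,\lambda_{k-1}$, respectively, and let
  all the new points form one new class for every agent.
\end{proof}

\subsection{Two agents}

A \emph{tiling instance} consists of a finite set of tiles, a binary
relation $H_d$ on tiles for each $d\in\{(1,0),(0,1)\}$, and tiles
$w_0,\dots,w_{n-1}$. A \emph{tiling} of a grid is a map $f$ to tiles
with $(f(p),f(p+d))\in H_d$ for all $p,d$, and $f(i,0)=w_i$ for $i<n$.
The existence of a tiling is NEXPTIME-hard for the torus
$\Z_{2^n}\times\Z_{2^n}$~\cite[Section 6.1]{BGG97}. It is
EXPSPACE-hard for the cylinder $\Z_{2^n}\times\nat$, by the standard
encoding of configurations as rows~\cite{vEB97}, applied to a machine
that runs forever iff it accepts.

\begin{lemma}\label{lem:nexp}
  For every fixed $k\geq1$, satisfiability in models with at most $k$
  runs is NEXPTIME-hard, even if $\D{a}$ and $\D{b}$ are the only
  epistemic operators. The same holds for pseudo-models.
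\end{lemma}

\begin{proof}
  We use Lemma~\ref{lem:names}. Let $x,x'$ range over the torus and
  $e,e'$ over tiles. Declare $x,e$ to be $b$-known and $x',e'$ to be
  $a$-known. The other conjuncts of $\Psi$ are $\M{b}\nu$, the
  formulae $x=(i,0)\to e=w_i$, and, for both $d$,
  \[
  \M{b}\big(x'=x\wedge e'=e\wedge
  \M{a}(x=x'+d\wedge(e',e)\in H_d)\big).
  \]
  In a named model of $\Psi$, each position $p$ is the value of $x$ on
  exactly one $b$-class, and the values of $e$ form a tiling.

  Conversely, let $f$ be a tiling. Create a $b$-class for each $p$,
  with $x=p$ and $e=f(p)$. Put into it one $\nu$-point, alone in its
  $a$-class. For each $p$ and $d$, add an $a$-class with $x'=p$ and
  $e'=f(p)$, consisting of two new points, one in the $b$-class of $p$
  and one in that of $p+d$. Adding twins of a point without $\nu$
  makes the model infinite.

  The formula produced mentions only $\sim_a$ and $\sim_b$, so it does
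  not distinguish pseudo-models from models.
\end{proof}

\begin{lemma}\label{lem:expspace}
  Satisfiability in synchronous models with at most $k$ runs is
  EXPSPACE-hard when $k$ is given in binary.
\end{lemma}

\begin{proof}
  Put $k=2^n$. Let $x,x_a,x_b$ range over $\Z_{2^n}$ and $e,e_a,e_b$
  over tiles, with $x_i,e_i$ declared $i$-known. The other conjuncts
  of $\Psi$ are $(\X x)=x$, $(e,\X e)\in H_{(0,1)}$, and
  \[
  \bigvee_{i\in\{a,b\}}\big(x_i=x\wedge e_i=e\wedge
  \M{i}(x=x_i+1\wedge(e_i,e)\in H_{(1,0)})\big).
  \]
  Consider $\Box\C{ab}\Psi\wedge\C{ab}\bigwedge_{j<n}(x=j\to e=w_j)$.
  If it is true at $(r,n_0)$, then at each time $n_1\geq n_0$ the
  points $\{a,b\}$-reachable from $(r,n_1)$ show all $2^n$ values of
  $x$. They are therefore the points of all the runs at that time, one
  for each value. Each run keeps its value of $x$, so the values of
  $e$ tile the cylinder. Conversely, given a tiling, take its columns
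  as runs. At each time let $a$ pair column $2j$ with $2j+1$, and let
  $b$ pair $2j+1$ with $2j+2$. On each pair, $x_i$ and $e_i$ copy the
  values of its first member.
\end{proof}

\subsection{Three agents}

Once the classes of one agent are named, a class of another agent can
store exponentially many symbols, one in its intersection with each
named class. The difficulty is to compare two such stores, since a
formula can demand only a few points in their intersection. We use a
third agent to split a comparison into comparisons of half the size,
in the manner of the midpoint recursion of~\cite{Sav70}.

\begin{lemma}\label{lem:2exp}
  Let $|\Sigma|\geq3$. For every fixed $k\geq1$, satisfiability in
  models with at most $k$ runs is 2EXPTIME-hard, even if the only
  epistemic operators are $\D{A}$ with $|A|\leq2$.
\end{lemma}

\begin{proof}
  An instance consists of $n$, in unary, and an alternating Turing
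  machine with initial state $q_{\rm in}$. In state $q$, reading $s$,
  the machine has a set $\Delta(q,s)$ of moves $(q',s',d)$, where
  $d=\pm1$. A configuration without moves is accepting iff its state
  is universal. We assume that the machine, started at cell $0$ with
  \emph{arbitrary} tape contents, stays within cells $0,\dots,2^n-1$,
  halts on all branches, and accepts or rejects independently of those
  contents. Acceptance is 2EXPTIME-hard, because alternating
  exponential space equals 2EXPTIME~\cite{CKS81}, and a machine can
  write its own input and keep a marker at the end of the part of the
  tape it has initialized. We identify cells with words in
  $\{0,1\}^n$ and apply Lemma~\ref{lem:names}.

  \smallskip
  \emph{The formula.} Call three of the agents $0,1,2$, counted modulo
  $3$. An \emph{$i$-vertex} is a $\sim_i$-class, and an \emph{edge} is
  a $\sim_{ij}$-class with $i\neq j$. For each $i$, the following
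  variables are $i$-known: a bit $N_i$, a cell $x_i$, a cell $h_i$,
  and $q_i$, which is a state or \textsf{none}. An $i$-vertex is
  \emph{named}, with \emph{address} $x_i$, if $N_i$ holds on it.
  Otherwise it is \emph{free}, with \emph{control} $(q_i,h_i)$. The
  variable $x$ of Lemma~\ref{lem:names} is $x_0$.

  For each unordered pair $\{i,j\}$, two variables are
  $\{i,j\}$-known: a tape symbol $e_{ij}$ and a \emph{task} $z_{ij}$.
  A task is either \textsf{idle} or a pair $(\sigma,h)$, where
  $\sigma\in\{0,1\}^{\leq n}$ and $h$ is a cell. The task $(\sigma,h)$
  is \emph{inner} if $|\sigma|<n$, and a \emph{leaf} if $|\sigma|=n$
  and $\sigma\neq h$. For $z=(\sigma,h)$ and a bit $\beta$, put
  $z\beta=(\sigma\beta,h)$ and $\sigma(z)=\sigma$. For an expression
  $y$ in $h_i$, put
  \[
  \Read_i(y,s)=\M{i}(N_{i+1}\wedge x_{i+1}=y\wedge e_{i,i+1}=s).
  \]
  Besides the declarations, $\Psi$ has the following conjuncts, for
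  all $\{i,j,l\}=\{0,1,2\}$, bits $\beta$, and states $q$:
  \begin{align*}
    &(\nu\to N_i\wedge x_i=x)\wedge(N_i\to\M{i}\nu); \tag{A1}\\
    &\neg N_i\wedge N_j\to
      \M{ij}(N_l\wedge x_l=x_j\wedge e_{il}=e_{ij}); \tag{A2}\\
    &z_{ij}\neq\mathsf{idle}\to\neg N_i\wedge\neg N_j; \tag{A3}\\
    &z_{ij}\text{ is inner}\to\M{ij}(z_{il}=z_{jl}=z_{ij}\beta);
      \tag{A4}\\
    &z_{ij}\text{ is a leaf}\to
      \M{ij}(N_l\wedge x_l=\sigma(z_{ij})\wedge e_{il}=e_{jl});
      \tag{A5}\\
    &\neg N_i\wedge q_i=q\to
      \bigvee_s\big(\Read_i(h_i,s)\wedge\mu_i(q,s)\big); \tag{A6}\\
    &\nu\wedge x=0\to\M{1}(\neg N_0\wedge q_0=q_{\rm in}\wedge h_0=0).
      \tag{A7}
  \end{align*}
  Here $\mu_i(q,s)$ is the conjunction, if $q$ is universal, or the
  disjunction, if $q$ is existential, over $(q',s',d)\in\Delta(q,s)$
  of
  \[
  \M{i}\big(z_{i,i+1}=(\varepsilon,h_i)\wedge q_{i+1}=q'\wedge
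  h_{i+1}=h_i+d\wedge\Read_{i+1}(h_{i+1}-d,s')\big).
  \]
  The size of $\Psi$ is polynomial.

  \smallskip
  \emph{From a model to acceptance.} Let $\Psi$ hold everywhere in a
  named model. By (A1), for each agent $j$ and cell $p$, exactly one
  named $j$-vertex has address $p$. Let $u$ be a free $i$-vertex and
  $j\neq i$. By (\dag), the intersection of $u$ with that $j$-vertex
  is empty or a single edge, which carries a single symbol. By (A2),
  if the edge exists for one $j\neq i$, then it exists for the other,
  with the same symbol. Let $\tape_u(p)$ be this symbol, or the blank
  if the edges do not exist. Then $\Read_i(y,s)$, if true on $u$,
  implies $\tape_u(y)=s$.

  We claim that, if an edge contained in vertices $u$ and $v$ of its
  two agents has task $(\sigma,h)$, then $\tape_u(p)=\tape_v(p)$ for
  all cells $p\neq h$ extending $\sigma$. The vertices are free by
  (A3). We use downward induction on $|\sigma|$. For $|\sigma|=n$,
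  either $\sigma=h$ and there is nothing to prove, or (A5) applies.
  For $|\sigma|<n$, let $p$ extend $\sigma\beta$. By (A4), some vertex
  $w$ of the third agent is joined to both $u$ and $v$ by edges with
  task $(\sigma\beta,h)$. Hence
  $\tape_u(p)=\tape_w(p)=\tape_v(p)$.

  A free vertex $u$ whose control is $(q,h)$, with $q$ a state, thus
  represents the configuration $(q,h,\tape_u)$. By (A6) and the claim
  for $\sigma=\varepsilon$, all its successor configurations are
  represented if $q$ is universal, and at least one is if $q$ is
  existential. By (A7), an initial configuration is represented. All
  computations from it are finite, so induction on the height of the
  computation tree shows that it is accepting.

  \smallskip
  \emph{From acceptance to a model.} Take an accepting computation
  tree on the blank tape. For each agent and cell, create a named
  vertex with that address. For each node of the tree, create a free
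  vertex of the agent given by its depth modulo $3$, with the control
  and tape of that node. Give each parent--child pair the task
  $(\varepsilon,h)$, where $h$ is the head position of the parent.

  Next, for each pair $u,v$ with an inner task $z$ and each bit
  $\beta$, create a new free vertex $w$ of the third agent, with state
  \textsf{none} and the tape of $u$. Give the pairs $u,w$ and $v,w$
  the task $z\beta$, and call $u,v,w$ a \emph{split}. Repeat this for
  the new pairs; the process stops after $n$ rounds. No pair receives
  two tasks, and the two tapes of a pair with task $(\sigma,h)$ agree
  outside $h$.

  The points are the following triples, each with one vertex per
  agent:
  \begin{enumerate}\itemsep0pt
  \item three named vertices with the same address; $\nu$ holds at
    these points only;
  \item a free vertex and two named vertices with the same address;
  \item a pair with a task and any named vertex of the third agent;
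  \item the splits.
  \end{enumerate}
  Two points are $\sim_i$-related if they have the same $i$-vertex.
  An edge is then determined by a pair of vertices. The edge of a free
  vertex $u$ and a named vertex with address $p$ carries the symbol
  $\tape_u(p)$. All other symbols are blank, all other tasks are idle,
  and the remaining variables have fixed default values.

  Points of the first kind witness (A1). Those of the second kind
  witness (A2), (A7), and the formulae $\Read_i$. Those of the third
  kind witness (A5) and the moves in (A6), and the splits witness
  (A4). Condition (A3) is immediate. Finally, add countably many twins
  of a point without $\nu$.
\end{proof}

\begin{theorem}
  Let $\Sigma$ be a fixed finite set of at least two agents.
  \begin{enumerate}\itemsep0pt
  \item Satisfiability in models with finitely many runs is
    EXPTIME-complete, with or without synchrony.
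  \item Satisfiability in synchronous models with at most $k$ runs is
    PSPACE-complete for every fixed $k\geq1$, and EXPSPACE-complete
    for $k$ given in binary.
  \item Satisfiability in models with at most $k$ runs is
    NEXPTIME-complete if $|\Sigma|=2$ and 2EXPTIME-complete if
    $|\Sigma|\geq3$. Satisfiability in pseudo-models with at most $k$
    runs is NEXPTIME-complete. These claims hold for every fixed
    $k\geq1$ and for $k$ given in binary, with or without common
    knowledge operators.
  \end{enumerate}
\end{theorem}

\begin{proof}
  In (1), the upper bounds follow from Theorem~\ref{thr:finasync}
  with~\cite{GS09}, and from Theorem~\ref{thr:finsync}. For the lower
  bound, the logic of knowledge and common knowledge of two agents is
  EXPTIME-hard and has the finite model property~\cite{HM92}, and a
  finite Kripke model yields a synchronous model with one constant run
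  per point. The upper bounds in (2) and (3) are
  Theorem~\ref{thr:upper}. The lower bounds in (2) come from
  \LTL~\cite{SC85} and Lemma~\ref{lem:expspace}, and those in (3) from
  Lemmas~\ref{lem:nexp} and~\ref{lem:2exp}.
\end{proof}

\section{Concluding remarks}

We have determined the complexity of \LOGIC\ over systems with
finitely or boundedly many runs. A fixed bound moves the synchronous
and the asynchronous problems in opposite directions. In the first
case it limits the size of the epistemic structure at each moment. In
the second it leaves that structure infinite, but makes exponentially
many of its points nameable. Example~\ref{ex:pseudo} shows that
pseudo-models can then no longer stand in for models. For three or
more agents, no polynomial-time translation can repair this unless
NEXPTIME $=$ 2EXPTIME.

Two questions remain open. Our characterization by (Rec) is semantic,
and we have not given a proof system for any of the logics considered;
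the asynchronous one-run logic is the natural first target. Also, our
procedures enumerate types in advance. It would be useful to have
incremental tableaux for these logics, in the style of~\cite{GS09}.

\end{document}
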